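# Minimax Rates for Sufficient Dimension Reduction in Quasi-Periodic Time Series with Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The central mean subspace of a time series (TS-CMS) is usually estimated at the root-$N$ rate, with the model held fixed. We show that this rate cannot be made uniform in the noise level. Consider a nonlinear autoregression with normal innovations of standard deviation $\sigma\le N^{-1/2}$ and a mean function with $s$ bounded derivatives. The model is close to a smooth skeleton with an attracting invariant torus of dimension $D$, and the series starts on that torus. The rotation on the torus is badly approximable, the indices embed the torus, and the gradients on it span the TS-CMS. For every such skeleton and every $s\ge 2D+1$, the local minimax risk for the TS-CMS is, up to logarithmic factors,
$$\min\{1,\;N^{-1/2}+\sigma^{-2}N^{-2s/D}\}.$$
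Thus less noise requires more data. Until $N$ reaches about $\sigma^{-D/s}$, neither the subspace nor its dimension can be recovered, although the Fourier candidate matrix keeps a fixed eigenvalue gap. The rate is attained by an explicit Fourier estimator that uses no density estimate.

## 1 Introduction

Many series in ecology, physiology and engineering follow a sustained oscillation that is slightly disturbed by noise. They are commonly described by a nonlinear autoregression
$$y_t=m(\mathbf Y_{t-1})+\sigma\varepsilon_t,\qquad \mathbf Y_{t-1}=(y_{t-1},\dots,y_{t-p})^T, \tag{1}$$
whose noise-free version, the skeleton, generates the oscillation (Tong, 1990). Sufficient dimension reduction looks for a $p\times d$ matrix $\boldsymbol\eta$, with $d$ minimal, such that $m(\mathbf y)=g(\boldsymbol\eta^T\mathbf y)$. Its column space is the central mean subspace of Cook and Li (2002). Estimators for time series were given by Xia et al. (2002) and Park et al. (2009). Samadi and De Alwis (2023) adapted the Fourier method of Zhu and Zeng (2006). They obtained an explicit candidate matrix that avoids estimating $g$, stated root-$N$ limit theorems for it, proposed a rule for choosing $p$ and $d$, and analyzed the lynx cycle.

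The optimality theory for such subspaces has been developed mainly for regression. It includes root-$N$ estimation (Hristache et al., 2001) and minimax bounds for central subspaces (Lin et al., 2021; Huang et al., 2023). At a fixed noise level, nonparametric autoregression behaves much like regression (Grama and Neumann, 2006; Ziemann et al., 2022). In normal regression, smaller noise cannot hurt, because the statistician may add noise. In (1), however, the noise also creates the design. Without it the lag vectors lie on a thin attractor, on which many sets of coordinates are equally good (Takens, 1981) and transverse derivatives are undetermined (Sauer et al., 1998). Related data requirements were discussed by Ellner et al. (1991) and Eckmann and Ruelle (1992), and order determination by Cheng and Tong (1992). We know of no earlier minimax bound for the TS-CMS that tracks both $N$ and $\sigma$ near an attractor.

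This paper gives matching bounds, up to logarithms, when the series starts on a smooth attracting torus satisfying conditions (A1)–(A4) below. For $s\ge 2D+1$ and $N\le\sigma^{-2}$ there are three regimes.

| Sample size | Minimax risk |
|---|---|
| $N\le\sigma^{-D/s}$ | $1$ |
| $\sigma^{-D/s}\le N\le\sigma^{-4D/(4s-D)}$ | $\sigma^{-2}N^{-2s/D}$ |
| $N\ge\sigma^{-4D/(4s-D)}$ | $N^{-1/2}$ |

At the first threshold, the error $N^{-s/D}$ of interpolating $g$ along the attractor equals $\sigma$. A method may therefore avoid estimating the link, but it still needs enough data to interpolate the link to within the noise. In the last regime, small noise brings no gain in the rate.

The closest earlier result is that of Wang et al. (2008), extended to several variables by Cai et al. (2009). They showed that an unknown mean costs $N^{-2s/D}$ when a *variance* is estimated on a fixed grid. We borrow their device of placing one random bump at each design point, and their use of differences. Our task is to show that the dynamics impose this cost on a parameter of the *mean*, and to attain the bound when the design is generated by the errors themselves.

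Section 2 describes the model. Section 3 contains the lower bounds, and Section 4 the estimator and its risk. Section 5 gives an example, and Section 6 discusses the scope of the results. The propositions and theorems are proved in the Appendix.

## 2 Central Mean Subspace Near an Attracting Torus

We observe $\mathbf Y_0,y_1,\dots,y_N$ from (1), where the $\varepsilon_t$ are independent standard normal variables, independent of $\mathbf Y_0$, and $\sigma>0$ is known. The law of the data is $P_m$. For an integer $s\ge2$, let $\|m\|_{C^s}$ be the largest supremum norm of the partial derivatives of orders $0,\dots,s$.

After $p$ steps the lag vector has a positive density. Hence the TS-CMS is
$$\mathcal S(m)=\operatorname{span}\{\nabla m(\mathbf y):\mathbf y\in\mathbb R^p\}$$
(Samadi and De Alwis, 2023, Theorem 1). The loss $\Delta(\mathcal S,\mathcal S')\le1$ is the operator norm of the difference of the orthogonal projections.

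Let $W$ be the $N(\mathbf 0,\sigma_w^2\mathbf I_p)$ density, with $\sigma_w>0$ fixed. The Fourier candidate matrix for a probability measure $\mu$ is
$$\mathbf M(m,\mu)=\operatorname{Re}\int\boldsymbol\psi(\boldsymbol\omega)\bar{\boldsymbol\psi}(\boldsymbol\omega)^TW(\boldsymbol\omega)\,d\boldsymbol\omega,\qquad \boldsymbol\psi(\boldsymbol\omega)=\int e^{i\boldsymbol\omega^T\mathbf y}\,\nabla m(\mathbf y)\,\mu(d\mathbf y). \tag{2}$$
Its columns lie in $\mathcal S(m)$. We write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue.

The skeleton of $m$ is the map $F_m(\mathbf y)=(m(\mathbf y),y_1,\dots,y_{p-1})^T$. Fix a reference function $m_0(\mathbf y)=g_0(\boldsymbol\eta_0^T\mathbf y)$, where $\boldsymbol\eta_0$ has $d<p$ orthonormal columns spanning $\mathcal S_0$, and $g_0$ and each of its derivatives are bounded. Put $F_0=F_{m_0}$ and $\mathbb T^D=\mathbb R^D/\mathbb Z^D$, with $D\ge1$. We assume the following.

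**(A1)** There is a $C^\infty$ embedding $\phi:\mathbb T^D\to\mathbb R^p$ with $F_0(\phi(\vartheta))=\phi(\vartheta+\alpha)$. The vector $\alpha$ is badly approximable: $\operatorname{dist}(k\alpha,\mathbb Z^D)\ge c_\alpha k^{-1/D}$ for some $c_\alpha>0$ and all integers $k\ge1$.

**(A2)** Let $A=\phi(\mathbb T^D)$ and $r(\mathbf y)=\operatorname{dist}(\mathbf y,A)$. There are $C_0,r_0>0$ and $\gamma\in(0,1)$ such that $r(F_0^k(\mathbf y))\le C_0\gamma^kr(\mathbf y)$ for all $k\ge0$ whenever $r(\mathbf y)\le r_0$.

**(A3)** The map $\boldsymbol\eta_0^T\phi:\mathbb T^D\to\mathbb R^d$ is an embedding.

**(A4)** The vectors $\nabla m_0(\mathbf a)$, $\mathbf a\in A$, span $\mathcal S_0$.

For $D=1$, conditions (A1) and (A2) describe a stable oscillation with an irrational period. Condition (A3) is automatic when the indices are the first $d$ lags. In that case $F_0^p$, which is a diffeomorphism of $A$, is a smooth function of the indices. Let $\mu_0$ be the image under $\phi$ of the uniform law on $\mathbb T^D$.

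**Definition 1.** Fix $L\ge\|m_0\|_{C^s}+2$ and a sufficiently small $\kappa>0$. The neighborhood $\mathcal N$ consists of all $m$ such that
$$\|m\|_{C^s}\le L,\qquad |m(\mathbf y)-m_0(\mathbf y)|\le\sigma\log N+\kappa\, r(\mathbf y)\quad\text{for all }\mathbf y .$$
For a given starting point $\mathbf Y_0\in A$, the local minimax risk is
$$\mathcal R(N,\sigma)=\inf_{\widehat{\mathcal S}}\ \sup_{m\in\mathcal N,\ \dim\mathcal S(m)=d}\mathrm E_m\,\Delta(\widehat{\mathcal S},\mathcal S(m)).$$

Positive constants $c,C$ may change from line to line. They, and the meaning of "large $N$", never depend on $\sigma$, on $m\in\mathcal N$, or on the starting point. Write $\mathcal W$ for the Wasserstein distance of order one.

**Proposition 1.** *Assume (A1), (A2) and (A4). For large $N$, $\sigma\le N^{-1/2}$, $\mathbf Y_0\in A$ and $m\in\mathcal N$:*

*(a) $\lambda_d(\mathbf M(m,\mu_0))\ge c$.*

*(b) With probability at least $1-1/N$, the empirical law $\hat\mu$ of any $n\ge2$ consecutive vectors among $\mathbf Y_1,\dots,\mathbf Y_N$ satisfies*
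$$\mathcal W(\hat\mu,\mu_0)\le C\big(n^{-1/D}+\sigma^{1/(D+1)}\big)\log N .$$

So the lower bounds below are not caused by a weak direction, or by a path that misses part of the attractor.

## 3 Lower Bounds for the TS-CMS

### 3.1 Estimation of the Subspace

Two mean functions that agree on $A$ differ only in their response to earlier innovations. In linear models, such a change of lag coefficients can be offset by serially correlated errors, which is the common factor phenomenon (Hendry and Mizon, 1978). Our errors are independent. However, the path does not return to within about $N^{-1/D}$ of an earlier position. A small perturbation of the link can thus take a new value at each time and act as a correlated error.

**Proposition 2.** *Assume (A1)–(A3), $\mathbf Y_0\in A$ and $\sigma\le N^{-1/2}$. Let $\|m_1\|_{C^s}\le L-1$ and $|m_1-m_0|\le\theta r$. There is $c>0$ such that the following hold for large $N$.*

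*(a) If $\theta\le cN^{-1/2}$, then $\mathrm{TV}(P_{m_0},P_{m_1})\le1/2$.*

*(b) Suppose that $\sigma\le N^{-7/4}$, that $\boldsymbol\eta_1$ is a $p\times d$ matrix with $\|\boldsymbol\eta_1-\boldsymbol\eta_0\|\le c$, and that*
$$\theta\le c\min\Big\{1,\frac{N^{-2s/D}}{\sigma^2\log N}\Big\}.$$
*Then for $i=0,1$ there is a prior on functions $m_i+b\in\mathcal N$, where $b$ is a function of $\boldsymbol\eta_i^T\mathbf y$ with $\|\nabla b\|_\infty\le CN^{-(s-1)/D}$, such that the total variation distance between the two mixture laws of the data tends to zero. The convergence is uniform under these conditions.*

**Theorem 1.** *Assume (A1)–(A4) and $s\ge2D$. For large $N$, every $\sigma\le N^{-1/2}$ and every $\mathbf Y_0\in A$,*
$$\mathcal R(N,\sigma)\ge c\min\Big\{1,\ \frac1{\sqrt N}+\frac{N^{-2s/D}}{\sigma^2\log N}\Big\}.$$

The bound holds around every skeleton satisfying the assumptions. It applies even to estimators that know $m_0$, $d$ and the innovation law. For an invariant circle it covers every $s\ge2$, so no fixed number of derivatives gives consistency uniformly in $\sigma$.

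### 3.2 Selection of $p$ and $d$

**Theorem 2.** *Assume (A1)–(A4), $s\ge2D$, $\mathbf Y_0\in A$ and $\sigma=\sigma_N\le N^{-s/D}(\log N)^{-1/2}$. Let $\mathbf v\perp\mathcal S_0$ be a unit vector. There is $c>0$ such that, for $m\in\mathcal N$ and every sequence of tests of*
$$H_0:\ \mathcal S(m)=\mathcal S_0\qquad\text{against}\qquad H_1:\ \mathcal S(m)=\mathcal S_0\oplus\operatorname{span}(\mathbf v),\ \ \lambda_{d+1}(\mathbf M(m,\mu_0))\ge c,$$
*the two maximal error probabilities have sum at least $1-o(1)$.*

In this range no rule for choosing $d$ does better than guessing in the worst case. If $m_0$ does not involve $y_{t-p}$, we may take $\mathbf v$ to be the last coordinate vector. The lag order is then less than $p$ under $H_0$ and equal to $p$ under $H_1$, so the same conclusion holds for choosing $p$.

## 4 Fourier Method to Attain the Lower Bound

### 4.1 Algorithm for Estimating the TS-CMS

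Near an attractor, the density of the lag vector varies on the scale $\sigma$, so we avoid estimating its score. We use instead the way the skeleton propagates noise (Yao and Tong, 1994). To first order in $\sigma$, the conditional covariance of the next $p+1$ observations determines a gradient of $m$.

The tuning constants are $\rho>0$ and an integer $K$. Put
$$q=\binom{p+s-1}{p},\quad J=3pq+1,\quad N'=\lfloor N/J\rfloor,\quad n=N'-2p,\quad h=K\rho .$$

1. **Blocks.** For $j=1,\dots,J$, let $I_j$ consist of the $n$ consecutive times starting at $(j-1)N'+p$. For $t\in I_j$, call $\mathbf Y_t$ the state and $(y_{t+p+1},\dots,y_{t+1})^T$ its continuation. Number the coordinates of a continuation $0,\dots,p$.

2. **Groups.** For $k=0,\dots,K-1$, partition $\mathbb R^p$ into half-open cubes of side $h$ with vertices in $h\mathbb Z^p+k\rho(1,\dots,1)^T$. For each cube and each $i$, the $i$th visits to the cube during $I_1,\dots,I_J$ form a group, provided all $J$ visits exist. Keep the partition with the most groups.

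3. **Interpolation.** Let a group have states $\mathbf x_1,\dots,\mathbf x_J$ and continuations $\mathbf V_1,\dots,\mathbf V_J$. Let $\mathbf P(\mathbf x)\in\mathbb R^q$ list the monomials of degree less than $s$. Successively remove sets of members $B_1,\dots,B_{3p}$, where $B_u$ indexes a basis of maximal volume among the vectors $\mathbf P(\mathbf x_k)$ not yet removed. By Cramer's rule, each member $k$ that survives step $u$ satisfies
$$\mathbf P(\mathbf x_k)=\sum_{l\in B_u}w^{(u)}_{kl}\mathbf P(\mathbf x_l),\qquad |w_{kl}^{(u)}|\le1 .$$
Its residual is $\mathbf U_k^{(u)}=\mathbf V_k-\sum_{l\in B_u}w^{(u)}_{kl}\mathbf V_l$. At least one member survives all the steps. Denote the first such member by $*$.

4. **Gradients.** For $i=1,\dots,p$, form the row vector
$$\sum_{k\in B_{3i}}w^{(3i)}_{*k}\,U^{(3i-2)}_{k,i}\,\big(\mathbf U_k^{(3i-1)}\big)^T, \tag{3}$$
where the second subscript denotes a coordinate. Stack these rows as $(\hat{\mathbf c},\widehat{\mathbf C})$, with $\hat{\mathbf c}$ being column $0$. For the group $G$, set $\boldsymbol\xi_G=\operatorname{adj}(\widehat{\mathbf C})\hat{\mathbf c}$, and let $\mathbf Z_G$ consist of coordinates $1,\dots,p$ of $\mathbf V_*$.

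5. **Candidate matrix.** Let $\widehat{\mathcal S}$ be spanned by $d$ leading eigenvectors of
$$\widehat{\mathbf M}=\frac1{n^2}\sum_{G,G'}\boldsymbol\xi_G\boldsymbol\xi_{G'}^T\exp\big\{-\sigma_w^2\|\mathbf Z_G-\mathbf Z_{G'}\|^2/2\big\}.$$

Ties are broken by a fixed rule. The sets $B_u$ are the barycentric spanners of Awerbuch and Kleinberg (2008). Fitting the two residuals in (3) on separate observations follows Newey and Robins (2018).

The adjugate replaces an inverse because the population matrix has determinant one after scaling. Since a determinant is linear in each row, the independence of the rows then prevents further bias.

**Proposition 3.** *Let $\|m\|_{C^s}\le L$, $\sigma\le1$ and $h^s\le\sigma$. Fix states $\mathbf x_1,\dots,\mathbf x_J$ in one cube, and generate their continuations independently from (1). Then*
$$\big\|\sigma^{-2p}\,\mathrm E\,\boldsymbol\xi_G-\nabla m(F_m^p(\mathbf x_*))\big\|\le C\big(\sigma+h^{s-1}+h^{2s}/\sigma^2\big).$$

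### 4.2 Risk Under General Assumptions

The next result needs no torus, stationarity or mixing condition, and allows any law for $\mathbf Y_0$. Let $\hat\mu_j$ be the empirical law of $\mathbf Y_t$, $t\in I_j$.

**Theorem 3.** *Let $s\ge2$, $\|m\|_{C^s}\le L$ and $\dim\mathcal S(m)=d$. Let $\mu$ be a probability measure with $\lambda_d(\mathbf M(m,\mu))\ge\lambda>0$. There are $K$ and $C$, depending only on $p,s,L,\lambda,\sigma_w$, such that for all $N\ge4pJ$, $\sigma\le1$ and $\rho>0$,*
$$\mathrm E\,\Delta(\widehat{\mathcal S},\mathcal S(m))\le P\Big(\max_j\mathcal W(\hat\mu_j,\mu)>\rho\Big)+C\Big\{\frac{\log^{p+1}(N/\sigma)}{\sqrt N}+\sigma+\rho^{s-1}+\frac{\rho^{2s}}{\sigma^2}\Big\}.$$

### 4.3 The Minimax Rate

**Theorem 4.** *Assume (A1)–(A4) and $s\ge2D+1$, and put*
$$\epsilon(N,\sigma)=\min\{1,\ N^{-1/2}+\sigma^{-2}N^{-2s/D}\}.$$
*For large $N$, every $\sigma\le N^{-1/2}$ and every $\mathbf Y_0\in A$,*
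$$\frac{c\,\epsilon(N,\sigma)}{\log N}\le\mathcal R(N,\sigma)\le C(\log N)^{p+4s}\,\epsilon(N,\sigma).$$
*The upper bound is attained by the estimator of Section 4.1 with a large fixed $K$ and $\rho=(N^{-1/D}+\sigma^{1/(D+1)})\log^2N$.*

The neighborhood $\mathcal N$ shrinks as $\sigma$ decreases. Nevertheless, the risk rises from about $N^{-1/2}$ to a constant.

## 5 An Illustrative Model

The assumptions can be met for every $D$, with $d=2D$ and any $p>d$.

**Model 1** (Oscillators with amplitude feedback). Let $\alpha$ be badly approximable and put $z_j=e^{2\pi i\alpha_j}$. The $2D$ numbers $z_j,\bar z_j$ are distinct. Let $\boldsymbol\Lambda$ be the companion matrix with these eigenvalues, acting on $\mathbf x=(y_{t-1},\dots,y_{t-2D})^T$. The first coordinate vector $\mathbf e_1$ is cyclic for $\boldsymbol\Lambda$. Hence there are complex linear forms $\zeta_j$ with $\zeta_j(\boldsymbol\Lambda\mathbf x)=z_j\zeta_j(\mathbf x)$ and $\zeta_j(\mathbf e_1)=z_j$, and they identify $\mathbb R^{2D}$ with $\mathbb C^D$. Near the torus $|\zeta_1|=\dots=|\zeta_D|=1$, define
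$$g_0(\mathbf x)=(\boldsymbol\Lambda\mathbf x)_1+u(\mathbf x),\qquad u=-\frac1{2D}\sum_{j=1}^D(|\zeta_j|^2-1)\operatorname{Re}\zeta_j ,$$
and cut $g_0$ off smoothly away from the torus.

The skeleton acts by $\zeta_j\mapsto z_j(\zeta_j+u)$. This gives (A1) and (A3), with $\zeta_j=e^{2\pi i\vartheta_j}$.

For (A2), put $\boldsymbol\varrho=(|\zeta_j|^2-1)_j$ and $\mathbf c=(\operatorname{Re}\zeta_j)_j$. One step sends $\boldsymbol\varrho$ to $(\mathbf I-\mathbf c\mathbf c^T/D)\boldsymbol\varrho+O(\|\boldsymbol\varrho\|^2)$. On the torus, this matrix fixes vectors orthogonal to $\mathbf c$ and shortens all others. Any $2D$ consecutive values of $\mathbf c$ span $\mathbb R^D$, by the Vandermonde determinant. So the product of $2D$ consecutive matrices has norm below one, uniformly by compactness. The remaining lags are copies of earlier states, and (A2) follows.

Finally, on the torus, $\nabla g_0$ equals a constant vector minus
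$$\frac1{2D}\sum_j\{\cos(4\pi\vartheta_j)\nabla\operatorname{Re}\zeta_j+\sin(4\pi\vartheta_j)\nabla\operatorname{Im}\zeta_j\}.$$
Differences of these gradients span $\mathbb R^{2D}$, which is (A4).

## 6 Conclusion and Discussion

For the oscillating series considered here, the attractor does not determine the TS-CMS. The missing information lies in the propagation of the innovations, and it becomes visible only when the link is resolved to within $\sigma$. This limits every estimator and every rule for choosing $d$. A Fourier estimator built from local covariances reaches the limit for estimation, up to logarithms.

The lower bounds are proved for a series started at a given point of the attractor, and we have not proved them for a start drawn from the stationary law. Condition (A3) forces $d>D$, so they do not cover single-index skeletons. Theorem 3 has neither restriction and also allows chaotic skeletons, but we do not claim that it is sharp for them. The number of blocks $J$ is large, and the estimator is meant to establish the rate. We have not studied it numerically.

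## Appendix: Proofs of Propositions and Theorems

Write $\ell=\log N$ and $\Omega=\{\max_{t\le N}|\varepsilon_t|\le\ell\}$. For large $N$ we have $P(\Omega^c)\le1/N$.

Let $\|\cdot\|_W$ be the $L^2(W)$ norm, and regard the complex space $L^2(W)$ as a real Hilbert space. For a vector function $\boldsymbol\psi$, define $T_\psi f=\operatorname{Re}\int\boldsymbol\psi\bar fW\in\mathbb R^p$. Then $T_\psi T_\psi^*=\operatorname{Re}\int\boldsymbol\psi\bar{\boldsymbol\psi}^TW$ and $\|T_\psi\|\le\|\boldsymbol\psi\|_W$. By Weyl's inequality, the singular values $\varsigma_j$ satisfy
$$|\varsigma_j(T_\psi)-\varsigma_j(T_{\psi'})|\le\|\boldsymbol\psi-\boldsymbol\psi'\|_W. \tag{4}$$

**Lemma 1.** *Assume (A1), (A2), $\mathbf Y_0\in A$ and $\sigma\le N^{-1/2}$. For small $\kappa$ and large $N$:*

*(a) If $m\in\mathcal N$, then on $\Omega$ both $r(\mathbf Y_t)$ and $\|\mathbf Y_t-F_0(\mathbf Y_{t-1})\|$ are at most $C\sigma\ell$ for $1\le t\le N$.*

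*(b) If $m=m_0$, then on $\Omega$ we have $\sum_{t\le N}r(\mathbf Y_t)^2\le C\sigma^2\sum_{t\le N}\varepsilon_t^2$.*

*(c) The Jacobians satisfy $\|\mathrm dF_0^k(\mathbf a)\|\le C$ for all $\mathbf a\in A$ and $k\ge0$.*

**Proof.** We have $\|\mathbf Y_t-F_0(\mathbf Y_{t-1})\|\le\kappa r(\mathbf Y_{t-1})+w_t$, where $w_t=\sigma\ell+\sigma|\varepsilon_t|$ in (a) and $w_t=\sigma|\varepsilon_t|$ in (b). Fix $k$ with $C_0\gamma^k\le1/4$. The map $F_0$ is Lipschitz and preserves $A$. So for $j\le k$ and $\kappa\le1$,
$$r(\mathbf Y_{t+j})\le C\Big(r(\mathbf Y_t)+\sum_{i=1}^jw_{t+i}\Big),\qquad \|\mathbf Y_{t+k}-F_0^k(\mathbf Y_t)\|\le C\Big(\kappa r(\mathbf Y_t)+\sum_{i=1}^kw_{t+i}\Big),$$
with $C$ independent of $\kappa$. Take $C\kappa\le1/4$. Whenever $r(\mathbf Y_t)\le r_0$, (A2) gives
$$r(\mathbf Y_{t+k})\le\tfrac12r(\mathbf Y_t)+C\sum_{i=1}^kw_{t+i}.$$
Since $r(\mathbf Y_0)=0$ and $\sigma\ell\to0$, induction over $t=0,k,2k,\dots$ proves (a). Squaring and summing the same inequalities proves (b).

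For (c), split $\mathbf z_k=\mathrm dF_0^k(\mathbf a)\mathbf z$ into parts tangent and normal to $A$. Apply (A2) to $\mathbf a+x\mathbf z$ and let $x\to0$. This shows that the normal part has length at most $C_0\gamma^k\|\mathbf z\|$. The tangent part of $\mathbf z_{k+1}$ is therefore the image of the tangent part of $\mathbf z_k$, plus a tangent vector of length at most $C\gamma^k\|\mathbf z\|$. On tangent spaces, $\mathrm dF_0^j$ equals $\mathrm d\phi(\vartheta+j\alpha)\,\mathrm d\phi(\vartheta)^{-1}$, which is bounded uniformly in $j$. Summing the geometric series finishes the proof. $\square$

**Lemma 2.** *Let $P$ and $P'$ be the laws of $y_t=f_t+\sigma\varepsilon_t$ and $y_t=f_t'+\sigma\varepsilon_t$, $t\le N$, where $f_t$ and $f'_t$ are functions of $y_1,\dots,y_{t-1}$. For $a>0$,*
$$\mathrm{TV}(P,P')\le\sqrt a+P\Big(\sum_t(f_t-f_t')^2>a\sigma^2\Big).$$

**Proof.** Let $P''$ use the mean $f'_t$ when $\sum_{u\le t}(f_u-f_u')^2\le a\sigma^2$, and $f_t$ otherwise. Then $\mathrm{KL}(P\|P'')\le a/2$, so Pinsker's inequality gives $\mathrm{TV}(P,P'')\le\sqrt a/2$. The densities of $P''$ and $P'$ agree outside the event $B$ in the statement. Hence $\mathrm{TV}(P'',P')\le P''(B)\le P(B)+\sqrt a/2$. $\square$

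**Proof of Proposition 1.** (a) If $\mathbf z^T\mathbf M(m_0,\mu_0)\mathbf z=0$, the measure $(\mathbf z^T\nabla m_0)\mu_0$ has zero Fourier transform. Then $\mathbf z^T\nabla m_0=0$ on $A$. By (A4), $\mathbf M(m_0,\mu_0)$ has rank $d$.

For $m\in\mathcal N$ and $\mathbf a\in A$, a difference quotient with step $x>0$ gives
$$\|\nabla(m-m_0)(\mathbf a)\|\le\kappa+2\sigma\ell/x+Cx .$$
Take $x=(\sigma\ell)^{1/2}$ and apply (4), with $\kappa$ small.

(b) We use Theorems 2 and 5 in Brown and Steinerberger (2020). For badly approximable $\alpha$ and $k\ge2$, the empirical law of $\alpha,2\alpha,\dots,k\alpha$ on $\mathbb T^D$ is within $Ck^{-1/D}(\log k)^{1/2}$ of the uniform law. This holds in the Wasserstein distance of order two, hence also in $\mathcal W$, and it is unchanged by translation.

On $\Omega$, Lemma 1(a) provides $\vartheta_t$ with $\|\mathbf Y_t-\phi(\vartheta_t)\|\le C\sigma\ell$. Because $\phi$ is bi-Lipschitz, it also gives $\operatorname{dist}(\vartheta_{t+1},\vartheta_t+\alpha)\le C\sigma\ell$. Thus
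$$\|\mathbf Y_{t+i}-\phi(\vartheta_t+i\alpha)\|\le C(i+1)\sigma\ell .$$
Let $k=\min\{n,\lfloor\sigma^{-D/(D+1)}\rfloor\}$, and divide the $n$ times into runs with lengths in $[k,2k)$. The empirical law of each run is within $C\ell(k\sigma+k^{-1/D})$ of $\mu_0$. Convexity of $\mathcal W$ gives the claim. $\square$

**Proof of Proposition 2.** (a) By Lemma 1(b), $\sum_t(m_1-m_0)^2(\mathbf Y_{t-1})\le C\theta^2N\sigma^2$ with $P_{m_0}$-probability tending to one. Apply Lemma 2.

(b) *Step 1: the perturbations.* Let $\mathbf a_t=F_0^t(\mathbf Y_0)$. By (A3) and the bound on $\boldsymbol\eta_1-\boldsymbol\eta_0$, both maps $\boldsymbol\eta_i^T$ are uniformly bi-Lipschitz on $A$. By (A1), for each $i$ the points $\boldsymbol\eta_i^T\mathbf a_t$, $0\le t<N$, are then at least $4h_0$ apart, where $h_0=c_1N^{-1/D}$.

Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on the unit ball and is supported in the open ball of radius two. For $\boldsymbol\delta\in\mathbb R^N$, set
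$$b_{i,\delta}(\mathbf y)=\sigma\sum_{t=1}^N\delta_t\,\chi\big(\boldsymbol\eta_i^T(\mathbf y-\mathbf a_{t-1})/h_0\big),\qquad \tau^2=c_2\min\Big\{1,\frac{N^{-2s/D}}{\sigma^2\ell}\Big\}.$$
The summands have disjoint supports. If $c_2\le1$ is small and
$$\max_t|\delta_t|\le4\tau\sqrt\ell, \tag{5}$$
then $\|b_{i,\delta}\|_{C^s}\le1$, $\|b_{i,\delta}\|_\infty\le\sigma\ell$ and $\|\nabla b_{i,\delta}\|_\infty\le Ch_0^{s-1}$. Taking $c\le\kappa$, we obtain $m_i+b_{i,\delta}\in\mathcal N$.

*Step 2: the linearized models.* Since $m_1=m_0$ on $A$, consider
$$y_t=m_0(\mathbf a_{t-1})+\nabla m_i(\mathbf a_{t-1})^T(\mathbf Y_{t-1}-\mathbf a_{t-1})+\sigma\delta_t+\sigma\varepsilon_t. \tag{6}$$
Put $z_t=y_t-m_0(\mathbf a_{t-1})$ for $t\ge1$, and $z_t=0$ for $t\le0$. Then $\mathbf Y_{t-1}-\mathbf a_{t-1}=(z_{t-1},\dots,z_{t-p})^T$. So (6) reads $\mathbf H_i\mathbf z=\sigma(\boldsymbol\delta+\boldsymbol\varepsilon)$, where $\mathbf H_i$ is a unit lower triangular $N\times N$ matrix. For $t\ge u$,
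$$(\mathbf H_0^{-1})_{tu}=\mathbf e_1^T\,\mathrm dF_0^{t-u}(\mathbf a_u)\,\mathbf e_1 ,$$
and these entries are bounded by Lemma 1(c).

Write $\mathbf H_1=(\mathbf I-\mathbf R)\mathbf H_0$, so that $\mathbf R=(\mathbf H_0-\mathbf H_1)\mathbf H_0^{-1}$. Its entries vanish for $t\le u$. For $t>u$, the chain rule gives
$$R_{tu}=\frac{d}{dx}\,(m_1-m_0)\big(F_0^{t-1-u}(\mathbf a_u+x\mathbf e_1)\big)\Big|_{x=0}.$$
From $|m_1-m_0|\le\theta r$ and (A2), we get $|R_{tu}|\le C_0\theta\gamma^{t-1-u}$. Bounding the row and column sums yields
$$\|\mathbf R\|\le C_0\theta/(1-\gamma)\le\tau^2/4$$
when $c$ is small.

*Step 3: exact matching.* Let $\boldsymbol\delta$ be centered normal and independent of $\boldsymbol\varepsilon$. Give it covariance $\tau^2\mathbf I$ for $i=0$, and
$$(1+\tau^2)(\mathbf I-\mathbf R)(\mathbf I-\mathbf R)^T-\mathbf I$$
for $i=1$. The singular values of $\mathbf I-\mathbf R$ lie in $[1-\tau^2/4,\,1+\tau^2/4]$. Since $\tau\le1$, the displayed matrix has eigenvalues in $[0,3\tau^2]$ and is a valid covariance. For both values of $i$, the mixture of (6) is
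$$\mathbf z\sim N\big(\mathbf 0,\ \sigma^2(1+\tau^2)\mathbf H_0^{-1}\mathbf H_0^{-T}\big). \tag{7}$$

*Step 4: removing the linearization.* Under (7), $\operatorname{Var}(z_t)\le C\sigma^2N$. Hence $\max_t|z_t|\le\sigma\sqrt N\ell$ with probability tending to one. We have $\sigma\sqrt N\ell\le N^{-5/4}\ell=o(h_0)$. So on this event $b_{i,\delta}(\mathbf Y_{t-1})=\sigma\delta_t$ for all $t$, and by Taylor's theorem the mean in (6) differs from $(m_i+b_{i,\delta})(\mathbf Y_{t-1})$ by at most $C\sigma^2N\ell^2$.

Apply Lemma 2 for each $\boldsymbol\delta$, with $P$ the law of (6) and
$$a=C\sigma^2N^3\ell^4\le CN^{-1/2}\ell^4 .$$
Averaging over $\boldsymbol\delta$ shows that each mixture of the laws $P_{m_i+b_{i,\delta}}$ is within $o(1)$ of the common Gaussian law. Finally, (5) fails with probability at most $2N^{-5/3}$ under either prior. Conditioning the priors on (5) completes the proof. $\square$

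**Proof of Theorem 1.** Take a unit vector $\mathbf v\perp\mathcal S_0$. By (A3), there is a compactly supported smooth function $f$ on $\mathbb R^d$ with $f(\boldsymbol\eta_0^T\mathbf a)=\mathbf v^T\mathbf a$ for $\mathbf a\in A$. The function
$$w(\mathbf y)=\mathbf v^T\mathbf y-f(\boldsymbol\eta_0^T\mathbf y) \tag{8}$$
is Lipschitz and vanishes on $A$, so $|w|\le Cr$.

Let $\mathbf e$ be a unit vector in $\mathbb R^d$. For small $x>0$, the map $\Gamma(\mathbf u)=\mathbf u+xf(\mathbf u)\mathbf e$ is a diffeomorphism. Define
$$\boldsymbol\eta_1=\boldsymbol\eta_0+x\mathbf v\mathbf e^T,\qquad m_1(\mathbf y)=g_0\big(\Gamma^{-1}(\boldsymbol\eta_1^T\mathbf y)\big).$$
As $x\to0$, we have $g_0\circ\Gamma^{-1}\to g_0$ in $C^s$ and $\boldsymbol\eta_1\to\boldsymbol\eta_0$. So $\|m_1\|_{C^s}\le L-1$ for small $x$. The identity
$$\boldsymbol\eta_1^T\mathbf y=\Gamma(\boldsymbol\eta_0^T\mathbf y)+xw(\mathbf y)\mathbf e$$
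gives $|m_1-m_0|\le Cxr$. Proposition 2 therefore applies with $\theta=Cx$.

Every function used under hypothesis $i$ lies in $\mathcal N$ and depends only on $\boldsymbol\eta_i^T\mathbf y$. By Proposition 1(a), its TS-CMS is exactly the column space of $\boldsymbol\eta_i$. The two spaces are at distance $x/\sqrt{1+x^2}\ge x/2$. If the two mixture laws are within $1/2$ in total variation, any estimator has loss at least $x/4$ with probability at least $1/4$ under one of them. Thus $\mathcal R\ge x/16$.

Part (a) of Proposition 2 permits $x=cN^{-1/2}$. If $\sigma\le N^{-7/4}$, part (b) permits $x=c\min\{1,N^{-2s/D}/(\sigma^2\ell)\}$. If $\sigma>N^{-7/4}$, then $s\ge2D$ implies $N^{-2s/D}/\sigma^2\le N^{-1/2}$, and part (a) suffices. $\square$

**Proof of Theorem 2.** Choose $d$ points of $A$ at which the gradients of $m_0$ span $\mathcal S_0$. By (A3), there is a compactly supported smooth $f_1$ on $\mathbb R^d$ that vanishes at their images under $\boldsymbol\eta_0^T$ and equals one at the image of another point of $A$. With $w$ as in (8), set
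$$m_1(\mathbf y)=m_0(\mathbf y)+xf_1(\boldsymbol\eta_0^T\mathbf y)\sin w(\mathbf y)$$
for a small fixed $x>0$. Then $|m_1-m_0|\le Cxr$ and $\|m_1\|_{C^s}\le L-1$.

On $A$ we have $\nabla m_1=\nabla m_0+xf_1\,(\mathbf v-\boldsymbol\eta_0\nabla f)$. These vectors span $\mathcal S_0\oplus\operatorname{span}(\mathbf v)$. As in Proposition 1(a), it follows that $\lambda_{d+1}(\mathbf M(m_1,\mu_0))>0$.

The condition on $\sigma$ gives $\sigma\le N^{-7/4}$ and $N^{-2s/D}/(\sigma^2\ell)\ge1$. So Proposition 2(b) applies with $\boldsymbol\eta_1=\boldsymbol\eta_0$. The perturbations are functions of $\boldsymbol\eta_0^T\mathbf y$, and their gradients tend to zero uniformly. By (4), the two priors are supported on $H_0$ and $H_1$ for large $N$. Their mixture laws are within $o(1)$ in total variation, which proves the claim. $\square$

**Proof of Proposition 3.** Write the continuation of a state $\mathbf x$ as $\mathbf V=\Phi(\mathbf x,\sigma\boldsymbol\varepsilon)$, where the $p+1$ innovations are ordered like the coordinates of $\mathbf V$. The derivatives of $\Phi$ of orders $1,\dots,s$ are bounded. Hence
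$$\mathbf V=\Phi(\mathbf x,\mathbf 0)+\sigma\boldsymbol\Psi(\mathbf x)\boldsymbol\varepsilon+O(\sigma^2\|\boldsymbol\varepsilon\|^2),$$
where $\boldsymbol\Psi$ is unit upper triangular. Put $\boldsymbol\Sigma=\boldsymbol\Psi\boldsymbol\Psi^T$, which is bounded in $C^{s-1}$. Then
$$\mathrm E\mathbf V=\Phi(\mathbf x,\mathbf 0)+O(\sigma^2),\qquad \operatorname{Cov}(\mathbf V)=\sigma^2\boldsymbol\Sigma(\mathbf x)+O(\sigma^3).$$

Write rows $1,\dots,p$ of $\boldsymbol\Sigma(\mathbf x)$ as $(\mathbf c,\mathbf C)$. Triangularity gives $\det\mathbf C=1$. We have $V_0=m(V_1,\dots,V_p)$ plus an innovation on which $V_1,\dots,V_p$ do not depend. The chain rule therefore gives $\mathbf c=\mathbf C\,\nabla m(F_m^p(\mathbf x))$, and so
$$\operatorname{adj}(\mathbf C)\,\mathbf c=\nabla m(F_m^p(\mathbf x)). \tag{9}$$

The interpolation weights are bounded and reproduce polynomials of degree less than $s$. By Taylor's theorem, they interpolate $\Phi(\cdot,\mathbf 0)$ with error $O(h^s)$ and $\boldsymbol\Sigma$ with error $O(h^{s-1})$. In particular, $\mathrm E\,\mathbf U_k^{(u)}=O(h^s+\sigma^2)$.

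The two residuals in a term of (3) share only $\mathbf V_k$, so their cross-covariance is $\operatorname{Cov}(\mathbf V_k)$. Consequently,
$$\sigma^{-2}\,\mathrm E(\hat{\mathbf c},\widehat{\mathbf C})=(\mathbf c,\mathbf C)(\mathbf x_*)+O(\sigma+h^{s-1}+h^{2s}/\sigma^2).$$
Different rows use disjoint members and are independent. Each coordinate of $\boldsymbol\xi_G$ is the determinant of $\widehat{\mathbf C}$ with one column replaced by $\hat{\mathbf c}$, so it is linear in each row. Thus $\mathrm E\boldsymbol\xi_G=\operatorname{adj}(\mathrm E\widehat{\mathbf C})\,\mathrm E\hat{\mathbf c}$. The error term above is bounded, and polynomials are Lipschitz on bounded sets. The result follows from (9). $\square$

**Proof of Theorem 3.** The constant $K$ is chosen in Step 3. Since $\Delta\le1$, we may assume that $h^s\le\sigma$ and that $h$ and $1/N$ are smaller than a fixed constant.

For a group $G$, let $\bar{\boldsymbol\xi}_G$ be the expectation in Proposition 3, viewed as a function of the $J$ states and evaluated at the observed states. Let $\mathbf x_G$ be the state of its member $*$. Define
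$$\hat{\boldsymbol\psi}=\frac1{n\sigma^{2p}}\sum_G\boldsymbol\xi_Ge^{i\boldsymbol\omega^T\mathbf Z_G},\qquad \boldsymbol\psi^0=\frac1n\sum_G\nabla m(F_m^p(\mathbf x_G))\,e^{i\boldsymbol\omega^T\mathbf Z_G},$$
$$\boldsymbol\psi^1=\frac1{n\sigma^{2p}}\sum_G(\boldsymbol\xi_G-\bar{\boldsymbol\xi}_G)\,e^{i\boldsymbol\omega^T\mathbf Z_G}.$$
Then $\widehat{\mathbf M}=\sigma^{4p}T_{\hat\psi}T_{\hat\psi}^*$, and the range of $T_{\psi^0}$ lies in $\mathcal S(m)$. There are at most $n$ groups, so Proposition 3 gives
$$\|\hat{\boldsymbol\psi}-\boldsymbol\psi^0\|_W\le\|\boldsymbol\psi^1\|_W+C(\sigma+h^{s-1}+h^{2s}/\sigma^2). \tag{10}$$

*Step 1: independent blocks.* Block $j$ consists of the observations at times $(j-1)N'+1,\dots,jN'$. Since $|m|\le L$ and $\sigma\le1$, each one-step transition density is at most $(C/\sigma)f_*(y)$. Here $f_*$ is the probability density proportional to $\exp\{-(|y|-L)_+^2/2\}$.

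Apply this bound to the first $p$ observations of every block. The joint law $P$ of the blocks then satisfies
$$P\le(C/\sigma)^{pJ}Q. \tag{11}$$
Under $Q$ the blocks are independent. Each starts with $p$ independent draws from $f_*$ and then follows (1).

*Step 2: the stochastic term.* Work under $Q$, with $\boldsymbol\omega$ and one of the $K$ partitions fixed. The summand $\sigma^{-2p}(\boldsymbol\xi_G-\bar{\boldsymbol\xi}_G)e^{i\boldsymbol\omega^T\mathbf Z_G}$ is a function $H^{(0)}$ of the $J$ states and the innovation vectors $\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_J$ of their continuations. Since $h^s\le\sigma$,
$$\|H^{(0)}\|\le C\Big(1+\sum_j\|\boldsymbol\varepsilon_j\|\Big)^{2p}.$$
Let $H^{(j)}$ be its standard normal integral over $\boldsymbol\varepsilon_1,\dots,\boldsymbol\varepsilon_j$, with the other arguments fixed. The index $*$ is determined by the states. The vector $\mathbf Z_G$ involves only $\boldsymbol\varepsilon_*$, while $\boldsymbol\xi_G$ does not involve it. Hence $H^{(J)}=0$, and
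$$H^{(0)}=\sum_{j=1}^J\big(H^{(j-1)}-H^{(j)}\big).$$

Fix $j$. For $t\in I_j$, let $X_t$ be $H^{(j-1)}-H^{(j)}$ evaluated at the group containing $t$, or zero if there is no such group. Let $\mathcal F_t$ be generated by all the other blocks and by block $j$ up to time $t$.

Groups are formed by order of visit. Therefore $\mathcal F_t$ determines whether $t$ belongs to a group, all the states of that group, and the innovations of its other members. The vector $\boldsymbol\varepsilon_j$ is independent of $\mathcal F_t$. So $\mathrm E_Q[X_t\mid\mathcal F_t]=0$, and $X_t$ is $\mathcal F_{t+p+1}$-measurable. Along each residue class modulo $p+1$, the $X_t$ are martingale differences.

For $\nu\ge2$, Burkholder's inequality bounds the $L^\nu$ norm of a sum of at most $n$ martingale differences by $C\nu\sqrt n\max_t\|X_t\|_{L^\nu}$ (Hall and Heyde, 1980, Theorem 2.10, with Minkowski's inequality). Here $\|X_t\|\le C(1+\varepsilon_{\max})^{2p}$, where $\varepsilon_{\max}$ is the largest absolute value of at most $N$ standard normal variables.

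Take $\nu=2+\log(N/\sigma)$. Then $\|X_t\|_{L^\nu(Q)}\le C\nu^p$, and so $\|\boldsymbol\psi^1(\boldsymbol\omega)\|_{L^\nu(Q)}\le C\nu^{p+1}/\sqrt n$ for every $\boldsymbol\omega$. Jensen's inequality and (11) give
$$\mathrm E_P\|\boldsymbol\psi^1\|_W\le(C/\sigma)^{pJ/\nu}\big(\mathrm E_Q\|\boldsymbol\psi^1\|_W^\nu\big)^{1/\nu}\le C\nu^{p+1}/\sqrt N. \tag{12}$$
Summing over the $K$ partitions extends (12) to the selected one.

*Step 3: the eigenvalue gap.* Suppose $\max_j\mathcal W(\hat\mu_j,\mu)\le\rho$. Two points $\mathbf x,\mathbf x'$ are separated by at most $p(1+\|\mathbf x-\mathbf x'\|/\rho)$ of the $K$ partitions. Couple each $\hat\mu_j$ optimally with $\mu$ and average over the partitions. For at least one partition,
$$\sum_{j=1}^J\sum_{\text{cubes }B}\big(\mu(B)-\hat\mu_j(B)\big)_+\le 2pJ/K .$$
The number of groups is $n\sum_B\min_j\hat\mu_j(B)$. So the selected partition has at least $n(1-2pJ/K)$ groups.

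Let $t(G)\in I_1$ be the first member of $G$. Both $\mathbf Z_G$ and $F_m^p(\mathbf x_G)$ are within $C(h+\sigma\|\boldsymbol\varepsilon_1\|+\sigma\|\boldsymbol\varepsilon_*\|)$ of $\mathbf Y_{t(G)+p}$. The empirical law of $\mathbf Y_{t+p}$, $t\in I_1$, is within $p/n$ of $\hat\mu_1$ in total variation. The function $\nabla m$ is bounded and Lipschitz, and so is $\mathbf y\mapsto e^{i\boldsymbol\omega^T\mathbf y}$ as a map into $L^2(W)$. With $\boldsymbol\psi$ as in (2), it follows that
$$\|\boldsymbol\psi^0-\boldsymbol\psi\|_W\le C_1\Big(\frac1K+h+\frac1n+\frac\sigma n\sum_{t\le N}|\varepsilon_t|\Big),$$
where $C_1$ does not depend on $K$. Choose $K$ with $C_1/K\le\sqrt\lambda/8$. By (4) and Markov's inequality, $\varsigma_d(T_{\psi^0})\ge\sqrt\lambda/2$ outside an event of probability at most
$$P\Big(\max_j\mathcal W(\hat\mu_j,\mu)>\rho\Big)+C\sigma .$$

*Step 4: the subspace.* Let $\widehat\Pi$ project onto $\widehat{\mathcal S}$. Since $T_{\psi^0}$ has rank at most $d$,
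$$\|(I-\widehat\Pi)T_{\psi^0}\|\le\varsigma_{d+1}(T_{\hat\psi})+\|\hat{\boldsymbol\psi}-\boldsymbol\psi^0\|_W\le2\|\hat{\boldsymbol\psi}-\boldsymbol\psi^0\|_W .$$
When $\varsigma_d(T_{\psi^0})\ge\sqrt\lambda/2$, the range of $T_{\psi^0}$ is all of $\mathcal S(m)$. In that case
$$\Delta(\widehat{\mathcal S},\mathcal S(m))\le4\lambda^{-1/2}\|\hat{\boldsymbol\psi}-\boldsymbol\psi^0\|_W .$$
Combine this with (10), (12) and Step 3. $\square$

**Proof of Theorem 4.** The lower bound follows from Theorem 1. The upper bound is trivial if $\sigma\le N^{-s/D}$, so we may assume $\log(N/\sigma)\le C\ell$.

Apply Theorem 3 with $\mu=\mu_0$. By Proposition 1, the eigenvalue condition holds uniformly over $\mathcal N$, and the probability term is at most $1/N$. From $s\ge2D+1$ we have $s-1\ge D+1$ and $2s\ge3(D+1)$. Therefore
$$\rho^{s-1}\le C\ell^{2s}(N^{-1}+\sigma),\qquad \rho^{2s}/\sigma^2\le C\ell^{4s}\big(N^{-2s/D}/\sigma^2+\sigma\big).$$
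Since $\sigma\le N^{-1/2}$, the result follows. $\square$
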